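# A short proof of the ratio-labeling bound for extreme supported biobjective shortest paths, with a corrected tie rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a network with $n$ nodes, all reachable from an origin, $m$ arcs, and two real arc costs, neither of which has a negative cycle. Sedeño-Noda and Raith gave a ratio-labeling algorithm that finds every extreme supported non-dominated point together with a path. They stated a running time of $O(N(m+n\log n))$, where $N$ counts these points over all destinations. The space is $O(n+m)$ for one destination and $O(N+m)$ for all. We derive correctness, under any tie rule, from a single invariant. We then change the secondary heap key so that every iteration yields a new extreme point, and all three bounds follow. Some amendment of the tie rule is necessary: with the original key and an unfavorable choice among equal keys, the stated time bound fails by a factor of order $\sqrt n$.

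**Keywords:** Biobjective path problems; Parametric shortest paths; Label setting; Degeneracy.

## 1. Introduction

In the *biobjective shortest path* (BSP) problem each arc carries two costs. The extreme supported non-dominated points are the corners of the convex trade-off curve between them. They may be wanted for one destination (*one-to-one*) or for every destination (*one-to-all*). The ratio-labeling algorithm RLBSP of Sedeño-Noda and Raith [1] treats both cases. It updates one node label at a time, in order of the ratio of the two reduced costs.

The ratio test comes from the parametric simplex method of Gass and Saaty [2]. Karp and Orlin [3] applied it to shortest paths. The closest work to [1] is that of Young, Tarjan and Orlin [4], who keep one ratio per node in a Fibonacci heap and charge the work to path changes. They bound the number of changes by assuming small integer slopes. Bachtler, Fritz and Ruzika [5] give a general adjacency-based method, which may visit non-extreme points and discard them.

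Other algorithms avoid the ratio test. Dichotomic search [6, 7], recently analyzed for positive costs and one destination in [8], solves new shortest path problems for every point and keeps a list of pending intervals. Molendijk [9] also gives an $O(Nm)$ labeling algorithm for acyclic networks.

The analysis in [1] uses seven relations between old and new ratios, the connectedness of the supported efficient solutions, and a bound of $n-1$ on the number of iterations with equal ratio. This last bound is incorrect (Section 4.1). We replace all three ingredients by two observations.

- An update at ratio $\rho$ changes no weighted distance at parameter $\rho$. This gives correctness under every tie rule, including that of [1] (Theorem 1).
- If ties are ordered by the *new value* of the second distance instead of by its *change*, the extracted keys never decrease. No node is then updated twice at one ratio, and there are exactly $N-n$ iterations (Theorem 2).

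The second observation is Dijkstra's argument [10], with the potentials of Edmonds and Karp [11] and Johnson [12] to allow negative costs. The algorithmic framework is that of [1], and the node-by-node accounting is that of [4]. What we add is the tie rule, the short analysis it permits, and a counterexample for the original rule. We need no assumption beyond those of [1]. In particular, negative arcs, zero cycles and arbitrary ties are allowed.

Section 2 fixes notation. Sections 3 and 4 contain the whole proof. Section 5, which the proof does not use, gives the counterexample, and Section 6 concludes.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs, origin $s$ and costs $c_{ij}=(c^1_{ij},c^2_{ij})\in\mathbb R^2$. The cost $c(P)$ of a path is the sum of its arc costs. Arithmetic operations and comparisons take unit time.

**Assumption 1.** Every node is reachable from $s$.

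**Assumption 2.** No directed cycle has negative cost under $c^1$ or under $c^2$.

Let $Y_j$ be the finite set of costs of simple $s$-$j$ paths. By Assumption 2, nothing is gained by repeating nodes. For $z\in\mathbb R^2$ and real $\theta\ge0$ write
$$z(\theta)=z^1+\theta z^2 .$$

**Definition 1.** A point $z\in Y_j$ is *optimal for* $\theta$ if it minimizes $z(\theta)$ over $Y_j$. It is a *supported non-dominated point* if it is optimal for some $\theta>0$. The vertices of the convex hull of the supported non-dominated points are the *extreme points of node* $j$.

The extreme points are thus the corners of the lower-left boundary of $\operatorname{conv}(Y_j)$. We use the standard restatement of this fact (see, for example, [5, Lemma 2.2]):

**(E)** A point of $Y_j$ is extreme if and only if it is optimal on an interval of positive length. In the interior of such an interval it is the only optimal point.

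The second sentence holds because distinct affine functions cross where they meet.

Let $N_j\ge1$ be the number of extreme points of $j$. Put $N=\sum_jN_j\ge n$ and $N_{\max}=\max_jN_j$.

We use two textbook tools. In the absence of negative cycles, the Bellman–Ford algorithm finds a shortest path tree in $O(nm)$ time and $O(n+m)$ space [13]. It applies equally to lexicographically ordered pairs of costs. A Fibonacci heap with at most $n$ items uses $O(n)$ space, and takes amortized time $O(1)$ for *insert* and *decrease-key* and $O(\log n)$ for *delete-min* [14].

## 3. The BSP problem as a parametric program

Each node $j$ holds an $s$-$j$ path $P_j$. We store only its *label* $d_j=c(P_j)$ and its penultimate node $pred_j$. The *reduced cost* of an arc is $\bar c_{ij}=d_i+c_{ij}-d_j$. Initially the paths form a tree of lexicographically shortest paths, with $c^1$ compared first. Every $\bar c_{ij}$ is then lexicographically non-negative.

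An arc $(i,j)$ is *eligible* if $\bar c^{\,2}_{ij}<0$. Its *ratio* $\theta_{ij}=-\bar c^{\,1}_{ij}/\bar c^{\,2}_{ij}$ is the zero of the decreasing function $\bar c_{ij}(\theta)$. An *interchange* on $(i,j)$ replaces $P_j$ by $P_i$ followed by $(i,j)$, and leaves all other paths unchanged. It therefore changes $d_j(\theta)$ by
$$\bar c_{ij}(\theta)=(\theta-\theta_{ij})\,\bar c^{\,2}_{ij}. \tag{1}$$

The *parametric method* repeatedly makes an interchange on any eligible arc of minimum ratio, until no arc is eligible. By construction:

**(a)** Every interchange at $j$ strictly lowers $d_j^2$, so a node never returns to an earlier label.

**(b)** A prefix of $P_j$ ending at $v$ is a present or former value of $P_v$.

The paths remain simple. Indeed, if $j$ lies on $P_i$, then by (b) $d_i^2+c_{ij}^2$ is a present or former value of $d_j^2$ plus the second cost of a cycle. This is at least $d_j^2$, so $(i,j)$ is not eligible. In particular $d_s=0$ throughout, and by (a) the method stops after a finite number $K$ of interchanges.

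Let $\rho_1,\dots,\rho_K$ be their ratios, and put $\rho_0=0$ and $\rho_{K+1}=\infty$. *Stage* $k$ is the state after $k$ interchanges. It is *proper* if $\rho_k<\rho_{k+1}$.

**Theorem 1.** *Under Assumptions 1 and 2, and however ties are resolved, $0<\rho_1\le\dots\le\rho_{K+1}$, and the labels of stage $k$ are optimal for all $\theta$ with $\rho_k\le\theta\le\rho_{k+1}$. The extreme points of a node are exactly the labels it holds at proper stages.*

**Proof.** Initially an eligible arc has $\bar c^{\,1}_{ij}>0$, so $\rho_1>0$. We show by induction that $\rho_k\le\rho_{k+1}$ and that, at stage $k$,
$$\bar c_{ij}(\theta)\ge0\qquad\text{for all }(i,j)\in A\text{ and }\rho_k\le\theta\le\rho_{k+1}. \tag{2}$$

The inequality holds at $\theta=\rho_k$. For $k=0$ this follows from the choice of the initial tree. For $k>0$ it held at stage $k-1$, and by (1) the $k$th interchange changes no value $d_j(\rho_k)$. As $\theta$ grows, $\bar c_{ij}(\theta)$ decreases only for eligible arcs, and the first of these to reach zero does so at $\rho_{k+1}$. This completes the induction.

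Summing (2) along any $s$-$j$ path $Q$ gives $c(Q)(\theta)\ge d_j(\theta)$, which is the asserted optimality. By (E), the labels of a proper stage are extreme. Conversely, an extreme point is the only optimal point for some $\theta$, and the intervals of the proper stages cover $[0,\infty)$. □

## 4. A ratio-labeling algorithm for one-to-one BSP

Fix numbers $\pi_j$ such that
$$\pi_j\le\pi_i+c^2_{ij}\qquad\text{for all }(i,j)\in A. \tag{3}$$
The shortest distances from $s$ under $c^2$ will do. If $c^2\ge0$, so will $\pi=0$. Give each eligible arc the *key*
$$\kappa_{ij}=\bigl(\theta_{ij},\ d_i^2+c_{ij}^2-\pi_j\bigr),$$
and compare keys lexicographically.

The key in [1] is $(\theta_{ij},\ d_i^2+c^2_{ij}-d_j^2)$. Replacing $d_j^2$ by the constant $\pi_j$ is our only change to the way arcs are selected and labels are updated.

**Algorithm 1** (destination $t$). Each heap key is stored with an arc that attains it.

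1. Compute $\pi$ and the initial $d$ and $pred$. Print $d_t$ and the tree path to $t$.
2. Insert into a heap $H$ every node with an eligible incoming arc, using the least key of such an arc.
3. While $H\ne\emptyset$, repeat lines 4–7.
4. Delete a node $j$ of minimum key, with stored arc $(i,j)$. Set $d_j=d_i+c_{ij}$ and $pred_j=i$.
5. If $j=t$, print $d_t$ and the path obtained by following $pred$ from $t$.
6. If $j$ has an eligible incoming arc, reinsert $j$ with the least key of such an arc.
7. For each eligible arc $(j,v)$, insert $v$ with key $\kappa_{jv}$ if $v\notin H$. Otherwise decrease its key to $\kappa_{jv}$ if that is smaller.

Let $S$ be the time for line 1. Then $S=O(nm)$ in general, and $S=O(m+n\log n)$ by Dijkstra's algorithm if all costs are non-negative.

**Theorem 2.** *Under Assumptions 1 and 2, and however equal keys are ordered, the successive labels of each node in Algorithm 1 are exactly its extreme points. The algorithm makes $N-n$ iterations and prints each extreme point of $t$ once, with a simple path attaining it. It uses $O(n+m)$ space, and its running time is*
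$$O\bigl(S+N_{\max}(m+n\log n)\bigr)\subseteq O\bigl(N(m+n\log n)\bigr).$$

**Proof.** *The heap is correct.* An interchange at $j$ with ratio $\rho$ affects only the arcs at $j$. Line 6 rescans the incoming ones. For an outgoing arc $(j,v)$, equation (1) shows that $\bar c_{jv}(\theta)$ is unchanged at $\rho$ and lowered for $\theta>\rho$. If the arc was eligible, its ratio was at least $\rho$. So it stays eligible, its ratio does not increase, and the second component of its key decreases. Line 7 therefore suffices. Each iteration uses an arc of minimum key, and Theorem 1 applies.

*The extracted keys never decrease.* By Theorem 1 we need only compare consecutive interchanges, on $(i,j)$ and then on $(u,v)$, with the same ratio $\rho$.

- If $u=j$, then (3) gives $d_j^2+c^2_{jv}-\pi_v\ge d_j^2-\pi_j$. With $d_j$ the new label, the right side is the second component of the earlier key.
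- If $u\ne j$, the earlier interchange changed neither $d_u$ nor $\bar c_{uv}(\rho)=0$, and it did not lower $\bar c^{\,2}_{uv}$. So $(u,v)$ was already eligible, with the same key, when $(i,j)$ was chosen.

*Every label is extreme.* The second component of a key extracted at $j$ is the new value of $d_j^2-\pi_j$. By (a), it strictly decreases from one interchange at $j$ to the next. Since keys never decrease, the ratios of these interchanges strictly increase. They are also positive and finite, so every label of $j$, including the first and the last, is held at some proper stage. By Theorem 1 and (a), node $j$ runs through its extreme points once each. The number of iterations is $\sum_j(N_j-1)=N-n$.

*The printed paths are correct.* A newly formed path $P_t$ is still held at some proper stage. Take $\theta$ in the interior of that stage's interval. Since $P_t$ is optimal for $\theta$, so is its prefix ending at any node $v$. By (E) the prefix has cost $d_v$, and by (a) and (b) it is the path $P_v$ of that stage. Node $v$ acquired this path no later than the formation of $P_t$, so it held it at line 5. Hence the predecessors traced $P_t$.

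*Time and space.* An iteration at $j$ takes amortized time $O(\deg j+\log n)$, where $\deg j$ counts the arcs entering or leaving $j$. Printing a path takes $O(n)$. The total is
$$O\Bigl(S+nN_t+\sum_jN_j(\deg j+\log n)\Bigr)\subseteq O\bigl(S+N_{\max}(m+n\log n)\bigr),$$
and $S=O(Nm)$ because $N\ge n$. Besides the network, the algorithm stores $O(1)$ numbers per node. □

The optimality intervals reported in [1] are also available. By Theorem 1, a label is optimal from the ratio at which it is created to the ratio at which it is replaced.

### 4.1 An example

Take arcs from $s$ to $g_0,g_1,g_2,g_3$ with weights $w=8,4,2,1$, and arcs $g_3\to g_2\to g_1\to g_0$ with weight $0$. Put $c=(-w,w)$. The initial tree is the star at $s$, and every ratio is $1$. Algorithm 1 updates $g_2,g_1,g_0$ and stops after $N-n=3$ iterations.

The key of [1] forces the sequence $g_0,g_1,g_0,g_2,g_1,g_0$, with a unique minimum at every step. These six iterations share one ratio although $n-1=4$, contrary to the count in the proof of [1, Theorem 2].

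### 4.2 The one-to-all problem

Omit the printing. Whenever a node $j$ receives a label, create a record containing $j$, $d_j$ and, if $j\neq s$, a pointer to the newest record of $pred_j$. Create the initial records from the root downward. By the definition of an interchange, the pointers from a record trace the path $P_j$ for which it was made. Theorem 2 shows that exactly $N$ records are created, which proves the following.

**Corollary 3.** *Under Assumptions 1 and 2, this version of Algorithm 1 finds the extreme points of all nodes within the time bound of Theorem 2, using $O(N+m)$ space. A simple path attaining any of them can then be read in $O(n)$ time.*

## 5. A worst case for the original tie rule

The example above refutes one step of the published proof. We now show that the selection rule $\operatorname{lex\,min}(\theta_{ij},\bar c^{\,2}_{ij})$ of [1] does not by itself guarantee the time bound.

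**Proposition 4.** *There are arbitrarily large acyclic networks with $N(m+n\log n)=O(n^{5/2})$ on which RLBSP, with key $(\theta_{ij},\bar c^{\,2}_{ij})$ and a suitable choice among equal keys, takes $\Omega(n^3)$ time.*

**Proof.** We again use costs $c=(-w,w)$, with $w=0$ unless stated otherwise. Each $Y_j$ lies on a line, so $N\le2n$, and every ratio is $1$. Write $e_j=d_j^2$. Initially $e_j$ is the largest weight of an $s$-$j$ path. Define the *gain* of $j$ as $e_j-\min_{(i,j)\in A}(e_i+w_{ij})$. An iteration of RLBSP chooses a node of maximum positive gain, lowers $e_j$ by that gain, and scans all arcs at $j$.

Fix $q\ge2$ and put $W_\tau=2^{-\tau}$.

*Switches.* A *switch* $x\Rightarrow y$ has arcs
$$x\to a_l\to b_k\to b'_k\to y\qquad(0\le k,l<q),$$
where $(a_l,b_k)$ has weight $W_{qk+l}$. We do not count $x$ among its nodes. The *height* of a node $v$ is $e_v-e_x$. The switch is in *state* $\tau=qk+l$ if:

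- all $a$-nodes have height $0$;
- $b_k$, $b'_k$ and $y$ have height $W_\tau$;
- $b_h$ and $b'_h$ have height $W_{qh+q-1}$ for $h<k$, and height $W_{qh}$ for $h>k$.

All gains in the switch are then at most $W_\tau$, since $b_h$ and $b'_h$ have gain $0$ for $h<k$ and no other height exceeds $W_\tau$.

Suppose the switch is in state $\sigma$ and $x$ is lowered by $\Delta\ge W_\sigma$. To move to a state $\tau=qk+l\in\{\sigma,\sigma+1\}$, lower each node once, in this order:

1. $a_0$, then every $b_h$ with $h>k$;
2. $a_l$ (if $l>0$), then $b_k$, $b'_k$, $y$;
3. the remaining $a$-nodes, then the remaining $b$-nodes, then the remaining $b'$-nodes.

Consider a node that has not yet been lowered. An unchanged in-neighbor offers it a gain of at most $W_\sigma\le\Delta$. A lowered in-neighbor offers $\Delta$ plus the resulting loss of height, where new heights are measured from the new $e_x$. So each node, in its turn, falls to its height in state $\tau$, with gain at least $\Delta$.

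Among the waiting nodes, only $b_k$, $b'_k$ and $y$ can be offered more than $\Delta$, and each is lowered as soon as that happens. A node already lowered has gain $0$ or height at most $W_\tau\le\Delta$. Thus at every step all other gains in the switch are at most $\Delta$. Node $y$ is lowered by $\Delta+W_\sigma-W_\tau$.

*Cells.* A *cell* from $x$ to $z$ consists of switches $x\Rightarrow u$, $u\Rightarrow v$ and $x\Rightarrow y$, and arcs $(v,z)$ and $(y,z)$. It is in state $\tau$ if all three switches are. It is then *full* if $e_z=e_x+2W_\tau$, and *empty* if $e_z=e_x+W_\tau$. In both cases all its gains are at most $W_\tau$. In a full cell $z$ has gain $W_\tau$, and lowering $z$ empties the cell.

Suppose a cell is empty in state $\tau$, and $x$ is lowered by $\Delta=W_\tau$. We use two continuations.

- *Neutral pass.* Process the three switches in the order listed, keeping state $\tau$, and then lower $z$. The cell is again empty in state $\tau$.
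- *Advancing pass*, if $\tau+1<q^2$. Begin moving $x\Rightarrow u$ to state $\tau+1$. As soon as $u$ is lowered, by $3\Delta/2$, move $u\Rightarrow v$ to state $\tau+1$, which lowers $v$ by $2\Delta$. Finish $x\Rightarrow u$. Lower $z$, whose gain is now $\Delta$. Finally move $x\Rightarrow y$ to state $\tau+1$. The cell is now full in state $\tau+1$.

Either pass lowers every node after $x$ once, and lowers $z$ by exactly $\Delta$. Each step has gain at least $\Delta$, and this gain is the maximum in the cell.

*The network.* Take a chain $g_{q^2-1}\to\dots\to g_0$ with arcs $(s,g_h)$ of weight $2W_h$. Attach $q$ cells in series, starting at $g_0$. Round $\tau$, for $0\le\tau\le q^2-2$, begins with $e_{g_h}=2W_{\max(h,\tau)}$ and with every cell full in state $\tau$. For $\tau=0$ these are the initial labels.

In round $\tau$, take the cells from last to first. Empty each one, and then make a neutral pass through every later cell in turn. When all cells are empty, lower $g_\tau,\dots,g_0$, each by $W_\tau$, and make an advancing pass through every cell in turn. This produces the starting state of the next round.

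Every step has gain at least $W_\tau$, and no gain outside the cell being processed exceeds $W_\tau$. The schedule is therefore an execution of RLBSP. Each of its $q^2-1$ rounds contains $q(q-1)/2$ neutral passes, and each pass scans $\Omega(q^2)$ arcs. The time is $\Omega(q^6)$, whereas $n=\Theta(q^2)$, $m=\Theta(q^3)$ and $N\le2n$. □

Negative costs are not essential here. For a topological numbering $r$, adding $2(r_j-r_i)$ to $c^1_{ij}$ makes all costs non-negative and changes no reduced cost.

## 6. Conclusions

Under Assumptions 1 and 2, ratio labeling is correct for every tie rule because of invariant (2). With Dijkstra's order as the secondary key, every iteration produces a new extreme point. This gives the time and space bounds stated in [1] for both the one-to-one and the one-to-all problem. After initialization, the factor $N$ in the running time improves to $N_{\max}$.

The time bound is proved for the amended key. For the original key it is false when equal keys may be taken in any order. We leave open whether a particular further rule, such as choosing the smallest node number, would restore it.
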